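\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}

\title{Identifiability Suffices for Efficient Learning of Sparse Margin Halfspaces with Malicious Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

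\begin{document}
\maketitle

\begin{abstract}
Halfspaces with a margin can be learned efficiently at a malicious noise rate far above the target error, provided that the data is a mixture of concentrated components. We show that no such model of the data is needed. Call a distribution \emph{identifiable} if every halfspace that fits more than a $1-\rho$ fraction of it with margin $\tau$ is wrong, by that margin, on at most an $\epsilon$ fraction. Without this condition, noise of rate $\rho/(1+\rho)$ makes the distribution indistinguishable from another one with margin $\tau$ and conflicting labels. With it, we give a polynomial-time algorithm that attains error $\epsilon$ up to noise rate $\rho/(1+\rho)-\kappa$, as long as the margin of the target exceeds $\tau$ by a factor $\poly(1/\kappa)$. Up to this dimension-free slack in the margin, one efficient algorithm therefore reaches the information-theoretic breakdown point of every distribution. For an $s$-sparse target with margin $\gamma$ and attributes of size $R$, it draws $\poly(1/\kappa)\,(R/\gamma)^4s^2\log d$ examples and reads only $\poly(1/\kappa)$ labels. It is enough to assume identifiability among halfspaces whose sparsity is quasi-polynomial in $s$. Sparsity $s^{2-\Omega(1)}$ is not enough under the bipartite planted clique conjecture.
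\end{abstract}

\section{Introduction}

A learner is attribute-efficient if its sample size is polynomial in the number $s$ of relevant attributes and polylogarithmic in the dimension $d$~\cite{Lit88}. We study such learners for halfspaces under malicious noise~\cite{Val85}. In general, error $\epsilon$ is out of reach once the noise rate exceeds the order of $\epsilon$~\cite{KL93}. Talwar~\cite{Tal20} and Shen~\cite{She25} broke this barrier for data that has a margin and comes from a mixture of logconcave distributions. Zeng and Shen~\cite{ZS25} did so attribute-efficiently: with at most $64$ components, they tolerate noise of rate $2^{-28}$ using $O(s^2\log^5d)$ examples.

These results give sufficient conditions. Shen points out that some condition is unavoidable, and leaves open how far the known ones can be weakened~\cite{She25}. The best answer one could hope for is that the barrier can be broken efficiently \emph{whenever it can be broken at all}, and at the same noise rate. We prove this, up to a slack in the margin that does not depend on $d$, $s$ or $\epsilon$.

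\begin{definition}[Learning with malicious noise]
Let $\D$ be a distribution on $\R^d\times\{\pm1\}$ and let $\eta\in[0,\frac12]$. At each call, the oracle $\EX(\D,\eta)$ tosses an independent coin. With probability $1-\eta$ it returns a fresh draw from $\D$, called \emph{clean}. Otherwise it returns a pair chosen by an adversary who knows $\D$, the learner and the whole history. The learner must find $\hat w$ with $\err_\D(\hat w):=\Pr_\D(y\,\hat w\cdot x\le0)\le\epsilon$.
\end{definition}

\subsection{Main result}

Throughout, $z:=yx$. The first assumption is the usual one.

\begin{assumption}[Margin]\label{as:margin}
There is $w^*$ with $\norm{w^*}_2\le1$ and $\norm{w^*}_0\le s$ such that $w^*\cdot z\ge\gamma>0$ almost surely.
\end{assumption}

The second says that a halfspace which could pass for the target does not contradict it.

\begin{assumption}[Identifiability]\label{as:id}
For some $\tau>0$ and every $w$ with $\norm w_2\le1$ and $\norm w_0\le m$,
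\[
\Pr_\D(w\cdot z<\tau)<\rho\quad\Longrightarrow\quad\Pr_\D(w\cdot z\le-\tau)\le\epsilon .
\]
\end{assumption}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $c>0$ for which the following holds. Let $\kappa\in(0,1]$, and let $R$ be any number with $\Pr_\D(\norm x_\infty>R)\le\kappa/10$. Suppose that Assumptions~\ref{as:margin} and~\ref{as:id} hold with
\[
\rho\ge\frac{\eta}{1-\eta}+\kappa,\qquad 0\le\epsilon\le\frac{\kappa}{10},\qquad\tau\le c\,\kappa^{39}\gamma .
\]
In each of the two cases below, Algorithm~\ref{alg:main} runs in time $\poly(d,R/\gamma,1/\kappa)$, reads $\poly(1/\kappa)$ labels, and with probability at least $0.9$ returns $\hat w$ with $\err_\D(\hat w)\le\epsilon$.
\begin{enumerate}[label=(\roman*)]
\item If $m=d$, it draws $\poly(1/\kappa)\,(R/\gamma)^4s^2\log(2d)$ examples.
\item If $m\ge m^*$, where $m^*=\poly(1/\kappa)\,(R/\gamma)^4s^{6+\log_2s}$, it draws $\poly(1/\kappa)\,(R/\gamma)^4s^4\log(2d)$ examples.
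\end{enumerate}
\end{theorem}

Assumption~\ref{as:id} is forced on every learner that knows nothing about the data beyond margin and sparsity, whatever its running time and sample size.

\begin{lemma}[Necessity]\label{lem:nec}
Suppose that Assumption~\ref{as:id} fails for $\rho=\eta/(1-\eta)$. Then there is a distribution $\D'$, separated with margin $\tau$ by an $m$-sparse vector of norm at most one, with the following property. At noise rate $\eta$, no learner, proper or not, has error at most $\epsilon/2$ with probability more than $1/2$ on each of $\D$ and $\D'$.
\end{lemma}

Lowering $\eta$ by $\kappa$ lowers $\eta/(1-\eta)$ by at least $\kappa$. So the two results combine as follows.

\begin{corollary}[Instance optimality]
Let $\D$ satisfy Assumption~\ref{as:margin}, and let $0<\kappa\le\eta$ and $\epsilon\le\kappa/10$. Suppose that for every $\D'$ with margin $c\kappa^{39}\gamma$, some learner has error at most $\epsilon/2$ with probability more than $1/2$ on each of $\D$ and $\D'$ at noise rate $\eta$. Then Algorithm~\ref{alg:main} learns $\D$ to error $\epsilon$ at noise rate $\eta-\kappa$.
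\end{corollary}

\begin{remark}[Dense pancakes]
The earlier analyses rest on the $(\tau,\rho,\epsilon)$-dense pancake condition~\cite{Tal20}: for each $w$ in the unit ball, all but an $\epsilon$ fraction of the points $z$ satisfy $\Pr_{z'}(|w\cdot z'-w\cdot z|\le\tau)\ge\rho$. This implies Assumption~\ref{as:id}. Indeed, if $\Pr(w\cdot z\le-\tau)>\epsilon$, then one of these points has a dense pancake, and so $\Pr(w\cdot z\le0)\ge\rho$. Hence the second-moment bound that accompanies the pancake condition in~\cite{She25,ZS25} can be dropped.

Identifiability is a weaker condition. Start from $(\tau/2,\rho,\epsilon)$-dense pancakes, and replace half of the mass by points $tz+t'z'$, where $z,z'$ are draws from $\D$ and the coefficients $t,t'\ge1$ are arbitrary. The new half need not have dense pancakes or finite moments. Assumption~\ref{as:id} still holds with parameters $(\tau,\rho/2,2\epsilon)$.
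\end{remark}

\begin{remark}[Comparison to existing works]
Consider a uniform mixture of $k$ logconcave distributions with covariances at most $\sigma_0^2I$, under Assumption~\ref{as:margin}. Each component has convex support, so it carries one label. Put $\tau=\sigma_0\log(e/\epsilon)$. On each component, $w\cdot z$ deviates from its mean by $\tau$ or more with probability at most $\epsilon$ (Lemma~\ref{lem:lc}). Either all $k$ means are nonnegative or one is negative, so Assumption~\ref{as:id} holds with $\rho=(1-\epsilon)/k$.

For small $\epsilon$ we therefore tolerate every $\eta<1/(k+1)$, for every $k$, once $\gamma\ge C(k,\eta)\,\sigma_0\log(e/\epsilon)$. If the means have norm $O(\gamma)$, then $R/\gamma=O(\log d)$ and the sample size is $O(s^2\log^5d)$, as in~\cite{ZS25}. The price is the constant $C(k,\eta)$, which is far larger than the constant $8$ there. We have not optimized the powers of $\kappa$.
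\end{remark}

\begin{remark}[Confidence]
With probability $1-\delta$, at least three quarters of $O(\log\frac1\delta)$ runs succeed. By Markov's inequality, their majority vote then has error at most $3\epsilon$.
\end{remark}

Part (ii) of Theorem~\ref{thm:main} assumes identifiability among halfspaces that are less sparse than the target. Some loss of this kind is needed, even with a polynomial slack in the margin.

\begin{theorem}[Sparsity slack]\label{thm:hard}
Fix $\zeta\in(0,1)$ and $\eta\in(0,\frac14]$, and let $\epsilon=\eta/100$. Consider the distributions with $\norm x_\infty\le\gamma$ that satisfy Assumptions~\ref{as:margin} and~\ref{as:id} with $m=s^{2-\zeta}$, $\rho=\frac12$ and $\tau\le\gamma s^{-\zeta/20}$. Under the bipartite planted clique conjecture (Conjecture~\ref{conj}), no $\poly(d)$-time algorithm learns all of them to error $\epsilon$ with probability $0.9$ at noise rate $\eta$.
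\end{theorem}

\subsection{Technical contributions}

{\bfseries Random detours.}\ Identifiability gives no moment bound for a filter to enforce. We use it as a statement about paths. When a halfspace moves continuously, the mass that it misclassifies cannot rise from $\epsilon$ to $\rho$ gradually. At some moment, mass about $\rho$ must sit in a thin band around its boundary. We join the target to a Gaussian perturbation of a candidate. Two points that the perturbation moves differently are unlikely to cross the band at the same moment. So the band never fills, and the candidate inherits the accuracy of the target. Both stages of the algorithm are analyzed in this way.

{\bfseries Dimension reduction without labels.}\ We find a kernel that makes the volumes spanned by random tuples of instances large. The logarithm of the volume limits the influence of each tuple, so no clean example has to be told apart from a dirty one. On any distribution, kernel ridge regression on a few points would then predict $w^*\cdot x$ up to an error comparable to its own uncertainty. This error can be much larger than the margin. We show, however, that the uncertain points can be perturbed almost independently of each other. A detour then proves that the regression vector classifies well in spite of them. Thus every identifiable problem has a solution in a computable subspace of dimension $\poly(1/\kappa)$.

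{\bfseries Reaching the breakdown point.}\ In this subspace, a narrow cone that holds more points than the adversary controls must contain a clean point. We rescale the space until all such cones lie well on one side of a hyperplane. A second detour shows that the remaining points can be ignored.

\subsection{Related works}

The closest works are~\cite{Tal20,She25,ZS25} and two successors. Adhikari and Zeng~\cite{AZ26} allow several classes, nasty noise and components of bounded covariance, at noise rate $2^{-12}/k^2$ for $k$ classes. Li~\cite{Li26} strengthens the outlier removal step for logconcave mixtures with sum-of-squares certificates, and obtains a rate that is capped at a quarter of the pancake density. All of these works assume concentration. Their margin constants are better than ours, and we do not treat nasty noise.

Without a margin, the aim is an error proportional to the noise rate. This has been achieved under logconcave marginals~\cite{ABL17,SZ21}; see~\cite{DKM26,Zhe26} for general halfspaces with label noise. Blanc~\cite{Bla26} determines the optimal worst-case error, and Klivans et al.~\cite{KSTV26} attain it efficiently under bounded contamination for certain fixed marginals. For arbitrary distributions, even a small rate of label noise is believed to make learning intractable~\cite{Dan16}.

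Deriving an algorithm from the promise that all near-optimal solutions are accurate is the idea of approximation stability, due to Balcan, Blum and Gupta in clustering~\cite{BBG13}. The first stage of our algorithm resembles $D$-optimal design~\cite{KW60} over the sparse PCA relaxation of~\cite{dEJL07}. Its analysis uses a regularized scatter matrix of the kind introduced by Maronna~\cite{Mar76} and Tyler~\cite{Tyl87}. The second stage borrows from rescaled perceptrons~\cite{DV08} and barycentric spanners~\cite{AK08}.

\section{Preliminaries}

{\bfseries Norms.}\ We write $\norm\cdot$ for the Euclidean or spectral norm, and $\norm P_1$ for the entrywise $L_1$ norm. Let
\[
\M_t:=\{P\succeq0:\ \tr P\le1,\ \norm P_1\le t\}.
\]
The set $\M_s$ contains $vv^\top$ for every $s$-sparse $v$ with $\norm v\le1$. The support of a symmetric matrix is its set of nonzero rows. For $H\succeq0$, let $\norm z_H:=\sqrt{z^\top Hz}$. If $H=A^\top A$ and $\norm z_H>0$, the \emph{direction} of $z$ is $\hat z:=Az/\norm{Az}$. Distances between directions depend only on $H$. The \emph{mass} of a set is its probability under $\D$.

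{\bfseries Parameters.}\ Let $\bar s=s$ in case (i) of Theorem~\ref{thm:main}, and $\bar s=2s^2$ in case (ii). Set
\begin{equation}\label{eq:par}
\beta=\frac1{\lceil10^4/\kappa\rceil},\quad K=\beta^{-3},\quad r=4K,\quad\sigma=\frac{\gamma\beta^4}{12},\quad V=\frac{r\bar sR^2}{\sigma^2}.
\end{equation}
We have $V\ge1$ because $\gamma\le\sqrt sR$. Let $m_0=2s^{2+\log_2s}$ and $m^*=s+2V^2m_0$. The constant $c$ is chosen so that
\begin{equation}\label{eq:tau}
\tau\le\gamma r^{-13}.
\end{equation}
An instance is \emph{bounded} if $\norm x_\infty\le R$. Let $\D_0$ be the law of a clean instance conditioned on being bounded. We count arithmetic operations on real numbers.

{\bfseries Regular tuples.}\ View a tuple of instances as the rows of a matrix $X$. Write $f_X:=Xw^*/\sigma$ and $G_X(P):=XPX^\top/\sigma^2$.

\begin{definition}
Given $P$, the tuple $X$ is \emph{$L$-regular} if $f_Xf_X^\top\preceq L^2(I+G_X(P))$. Equivalently, $f_X^\top(I+G_X(P))^{-1}f_X\le L^2$.
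\end{definition}

By the first form, every subtuple of an $L$-regular tuple is $L$-regular. This is why dirty instances do no harm in the first stage.

\section{Algorithm}

Algorithm~\ref{alg:main} has two stages. The first ignores the labels and produces a subspace $U$ of dimension at most $r$. The second learns inside $U$. Neither needs to know $\epsilon$, $\rho$ or $\tau$. Below, $C$ is a large absolute constant.

\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\EX(\D,\eta)$ and parameters $\eta,\kappa,\gamma,s,R$.
\ENSURE A halfspace $\hat w$.
\STATE Draw $N=\lceil CV^2\beta^{-4}\log(2d)\rceil$ blocks $X_1,\dots,X_N$ of $r$ instances each. Replace every unbounded instance by $0$. Define
\[
\Sigma(P):=\frac1{N\sigma^2}\sum_{j=1}^NX_j^\top\big(I+G_{X_j}(P)\big)^{-1}X_j .
\]
\STATE Set $P\leftarrow0$ and $\alpha\leftarrow1/(2V)$.
\WHILE{the routine of Lemma~\ref{lem:spca}, run on $\Sigma(P)$ with $\Lambda=6r$, returns a matrix $Q$}
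\STATE $P\leftarrow(1-\alpha)P+\alpha Q$.
\ENDWHILE
\STATE Draw one more block $x_1,\dots,x_r$ and set $U\leftarrow\mathrm{span}(Px_1,\dots,Px_r)$.
\STATE Return the output of Algorithm~\ref{alg:low} on $U$.
\end{algorithmic}
\end{algorithm}

\subsection{Learning the kernel}

The loop is Frank--Wolfe ascent on
\[
F(P):=\frac1N\sum_{j=1}^N\log\det\big(I+G_{X_j}(P)\big),
\]
whose gradient is $\Sigma(P)$. Its linear step is a sparse PCA problem.

\begin{lemma}\label{lem:spca}
There is a polynomial-time routine that, given $\Sigma\succeq0$ and $\Lambda>0$, does one of two things. Either it returns $Q\in\M_{\bar s}$ with $\langle Q,\Sigma\rangle\ge\Lambda$, or it correctly reports that $v^\top\Sigma v\le7\Lambda$ for all $s$-sparse $v$ with $\norm v\le1$. In case (ii), the support of $Q$ has size at most $m_0$.
\end{lemma}

In case (i) the routine is one semidefinite program. In case (ii) it searches small balls in the graph of large entries of $\Sigma$. Iakovidis and Pensia~\cite{IP26} give a sparse PCA routine with the same two kinds of output, a sparse vector or a matrix of bounded $L_1$ norm. We claim no novelty for this lemma.

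\begin{lemma}\label{lem:fw}
The loop stops after at most $2V^2$ steps. The final $P$ lies in $\M_{\bar s}$, and all but $672\beta^3N$ of the blocks are $(K/2)$-regular.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:omit}. They imply that, in either case, the supports of $P$ and $w^*$ lie in one set $J$ of at most $m$ coordinates. All vectors to which we apply Assumption~\ref{as:id} are supported on $J$.

\subsection{Learning in the subspace}

Identify $U$ with $\R^{\dim U}$ through an orthonormal basis. For a matrix $A$ acting on $U$, we write $Az$ for its value on the orthogonal projection of $z$.

\begin{algorithm}[ht]
\caption{Separating the Heavy Directions}\label{alg:low}
\begin{algorithmic}[1]
\REQUIRE $\EX(\D,\eta)$ and a subspace $U$ of dimension at most $r$.
\ENSURE A vector $\hat w\in U$.
\STATE Draw $n=\lceil Cr^2/\beta^2\rceil$ labeled examples. Let $S$ be the multiset of those $z=yx$ that are bounded and not orthogonal to $U$.
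\STATE Set $\theta_0\leftarrow1/(8r^2)$, $n_0\leftarrow(\eta+(1-\eta)\kappa/4)\,n$ and $B\leftarrow I$.
\LOOP
\STATE $A\leftarrow B^{-1}$.
\IF{some column $i$ of $A$ has an entry of absolute value above $2$}
\STATE $v\leftarrow e_i$.
\ELSE
\STATE For $z\in S$, call $\hat z=Az/\norm{Az}$ \emph{heavy} if more than $n_0$ points $z'\in S$ have $\norm{\hat z'-\hat z}\le\theta_0$.
\STATE Let $p$ be the shortest vector in the convex hull of the heavy directions, or $e_1$ if there are none. If $\norm p\ge\theta_0$, return $A^\top p/\norm p$.
\STATE Write $p$ as a convex combination of at most $r+1$ heavy directions. Let $h$ be one with the largest coefficient, and set $v\leftarrow2\sqrt r\,Bh$.
\ENDIF
\STATE Replace column $l$ of $B$ by $v$, where $l$ maximizes $|(Av)_l|$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Analysis}

Section~\ref{sec:detour} proves the key geometric result. Section~\ref{sec:sample} states the statistical guarantee for the kernel. Sections~\ref{sec:red} and~\ref{sec:low} analyze the two stages, and Section~\ref{sec:proof} proves the main theorem. The lower bounds are proved in Appendix~\ref{app:lb}. The hypotheses of Theorem~\ref{thm:main} are in force throughout this section.

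\subsection{Detour analysis}\label{sec:detour}

In the next theorem, $a$ is a good classifier and $b$ is a candidate. On $Z_1$ the candidate is known to be right. On $Z_2$ its sign is not assumed, but the points do not cluster in the geometry of $H$.

\begin{theorem}[Random detour]\label{thm:detour}
Let $a,b\in\R^d$ and $H\succeq0$ be supported on a common set of at most $m$ coordinates, with $\norm a,\norm b,\sqrt{\tr H}\le L$. Let $\lambda>0$, $M\ge1/\beta$ and $\theta\in(0,1]$ satisfy
\begin{equation}\label{eq:thin}
\tau\le\frac{\lambda\theta\beta^2}{2000\,LM}.
\end{equation}
Let $\pi\ge0$, and let $Z_1,Z_2$ be disjoint sets on which $a\cdot z\ge\lambda$, such that:
\begin{enumerate}[label=(\alph*)]
\item every $z\in Z_1$ has $b\cdot z\ge\lambda+\norm z_H/\beta$;
\item every $z\in Z_2$ has $\norm z_H\ge\lambda$ and $|(b-a)\cdot z|\le a\cdot z+M\norm z_H$;
\item for every $z\in Z_2$, the set $\{z'\in Z_2:\norm{\hat z'-\hat z}\le\theta\}$ has mass at most $\pi$.
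\end{enumerate}
Let $\nu$ be the mass outside $Z_1\cup Z_2$. If $\nu+\pi+\epsilon+2\beta<\rho$, then $\Pr(b\cdot z\le-\lambda)\le2\epsilon$.
\end{theorem}

\begin{proof}
Put $\tau'=5L\tau$, so that $\tau'/\lambda\le\theta\beta^2/(400M)\le\frac12$. Draw $g\sim N(0,H)$, and let $w_t=(1-t)a+t(b+g)$ for $t\in[0,1]$. The \emph{band} at time $t$ is $\{z:|w_t\cdot z|\le\tau'\}$.

{\bfseries Step 1: choosing $g$.}\ For $z\in Z_2$ let
\[
Y_z=\frac{(b+g)\cdot z}{a\cdot z},\qquad\xi_z=\frac{\norm z_H}{a\cdot z}.
\]
For a pair $z,z'\in Z_2$ put $\xi=\max(\xi_z,\xi_{z'})$. The pair is \emph{far} if $\norm{\hat z-\hat z'}>\theta$. It \emph{collides} if $|Y_z-Y_{z'}|\le12M\xi\tau'/\lambda$.

For unit vectors $h,h'$ and $t\ge0$ we have $\norm{h-h'}\le\norm{h-th'}+|t-1|\le2\norm{h-th'}$. So for a far pair, the Gaussian $Y_z-Y_{z'}$ has standard deviation $\norm{\xi_z\hat z-\xi_{z'}\hat z'}\ge\xi\theta/2$. The pair therefore collides with probability at most $24M\tau'/(\lambda\theta)\le\beta^2/16$.

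Call $g$ \emph{good} if the following three statements hold:
\begin{itemize}
\item $\norm g\le4L$;
\item the set $W=\{z:|g\cdot z|>\norm z_H/\beta\}$ has mass at most $\beta$;
\item the far colliding pairs have probability at most $\beta^2$ under $\D\times\D$.
\end{itemize}
By Markov's inequality they fail with probabilities at most $\frac1{16}$, $\beta$ and $\frac1{16}$. The sum is below $\frac12$, so there is $g$ such that both $g$ and $-g$ are good.

{\bfseries Step 2: the band never fills.}\ Fix a good $g$ and a time $t$. Points of $Z_1\setminus W$ have $w_t\cdot z\ge\lambda$, so they avoid the band. Suppose that $z\in Z_2\setminus W$ lies in the band. Divide by $a\cdot z$, and use $a\cdot z\ge\lambda$ and $\norm z_H\ge\lambda$, to get
\[
|1-t(1-Y_z)|\le\frac{\tau'}{\lambda}\min(1,\xi_z)\le\frac12 .
\]
Hence $1/t\le2|1-Y_z|\le2(1+2M\xi_z)$, by (b) and $z\notin W$. If $z'\in Z_2\setminus W$ also lies in the band, then
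\[
|Y_z-Y_{z'}|\le\frac{2\tau'}{t\lambda}\min(1,\xi)\le\frac{4\tau'}{\lambda}(1+2M\xi)\min(1,\xi)\le\frac{12M\xi\tau'}{\lambda}.
\]
So the pair collides. Let $\mu$ be the mass of the points of $Z_2\setminus W$ in the band. Splitting their pairs into far pairs and the others gives $\mu^2\le\beta^2+\mu\pi$, and thus $\mu\le\pi+\beta$. The whole band has mass at most $\nu+\pi+2\beta<\rho-\epsilon$.

{\bfseries Step 3: following the path.}\ Let $\mathcal T=\{t\in[0,1]:\Pr(w_t\cdot z\le\tau')<\rho\}$. It contains $0$ because $\nu<\rho$. It is open in $[0,1]$ because this probability is upper semicontinuous in $t$. For $t\in\mathcal T$, Assumption~\ref{as:id} applied to $w_t/(5L)$ gives
\begin{equation}\label{eq:path}
\Pr(w_t\cdot z\le-\tau')\le\epsilon .
\end{equation}
If $t$ is a limit of points of $\mathcal T$, Fatou's lemma gives $\Pr(w_t\cdot z<-\tau')\le\epsilon$. Adding the mass of the band shows that $t\in\mathcal T$. So $\mathcal T=[0,1]$, and \eqref{eq:path} holds at $t=1$.

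The same is true for $-g$. Finally, if $b\cdot z\le-\lambda$, then one of $(b+g)\cdot z$ and $(b-g)\cdot z$ is at most $-\tau'$.
\end{proof}

\subsection{Sample complexity}\label{sec:sample}

The dimension enters the sample size only through the following lemma, proved in Appendix~\ref{app:sample}. We never need the sample itself to be identifiable.

\begin{lemma}\label{lem:gen}
With probability at least $0.98$, the final $P$ satisfies
\begin{equation}\label{eq:reg}
\Pr_{X\sim\D_0^K}(X\text{ is $K$-regular})\ge1-\beta^2 .
\end{equation}
\end{lemma}

\subsection{Dimension reduction}\label{sec:red}

\begin{proposition}\label{prop:sub}
Fix $P$ satisfying \eqref{eq:reg}. With probability at least $0.98$ over the last block, there is $a\in U$ with $\norm a\le1$ and
\begin{equation}\label{eq:a}
\Pr\big(a\cdot z<w^*\cdot z/r\big)\le2\epsilon .
\end{equation}
\end{proposition}

\begin{proof}
{\bfseries Step 1: a geometry without clusters.}\ Let $\phi(x)=P^{1/2}x/\sigma$. The map
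\[
T\longmapsto\Big(I+\frac1\beta\,\E_{\D_0}\frac{\phi\phi^\top}{1+\phi^\top T\phi}\Big)^{-1}
\]
is continuous and sends $\{0\preceq T\preceq I\}$ into itself. By Brouwer's theorem it has a fixed point $T$. Define
\[
q=\phi^\top T\phi,\qquad\psi=\frac{\phi}{\sqrt{1+q}},\qquad\Gamma=\E_{\D_0}\psi\psi^\top,\qquad H=P^{1/2}TP^{1/2}.
\]
Then $\tr H\le1$ and $\norm x_H^2=\sigma^2q(x)$. Moreover $T=(I+\Gamma/\beta)^{-1}$, and
\begin{equation}\label{eq:tyler}
T^{1/2}\Gamma T^{1/2}\preceq\beta I,\qquad\tr(\Gamma T)=\E\frac q{1+q}\le1 .
\end{equation}

{\bfseries Step 2: ridge regression.}\ Let $x_1,\dots,x_K$ be independent draws from $\D_0$. Let $X$ consist of the first $K-1$ of them, and put $\Phi=XP^{1/2}/\sigma$. Write $\phi_l,\psi_l,q_l$ for the values at $x_l$, and let $\hat\Gamma=\sum_{l\le K}\psi_l\psi_l^\top$. By symmetry, Jensen's inequality and \eqref{eq:tyler},
\[
\E\,\psi_K^\top(\beta^{-2}I+\hat\Gamma)^{-1}\psi_K=\frac1K\E\tr\big[\hat\Gamma(\beta^{-2}I+\hat\Gamma)^{-1}\big]\le\tr\big[\Gamma(\beta^{-2}I+K\Gamma)^{-1}\big]\le\beta^2 .
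\]
So the quadratic form on the left is at most $\frac12$ with probability at least $1-2\beta^2$. By the Sherman--Morrison formula, it is then at most $1$ after $\psi_K\psi_K^\top$ is removed from $\hat\Gamma$. Since $\beta^{-2}I+\sum_{l<K}\psi_l\psi_l^\top\preceq\beta^{-2}(I+\Phi^\top\Phi)$, we obtain
\begin{equation}\label{eq:lev}
\phi_K^\top(I+\Phi^\top\Phi)^{-1}\phi_K\le\beta^{-2}(1+q_K).
\end{equation}

Define $u=P^{1/2}\Phi^\top(I+\Phi\Phi^\top)^{-1}f_X$, which lies in the span of $Px_1,\dots,Px_{K-1}$. Let $\ell=(I+\Phi\Phi^\top)^{-1}\Phi\phi_K$, so that $u\cdot x_K/\sigma=\ell\cdot f_X$. Suppose that \eqref{eq:lev} holds and that the full tuple is $K$-regular. Testing regularity on the vector $(-\ell,1)$ gives
\begin{align*}
\frac{((w^*-u)\cdot x_K)^2}{\sigma^2}&\le K^2\big(1+\norm\ell^2+\norm{\phi_K-\Phi^\top\ell}^2\big)\\
&=K^2\big(1+\phi_K^\top(I+\Phi^\top\Phi)^{-1}\phi_K\big)\le4K^2\beta^{-2}\max(1,q_K).
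\end{align*}
Put $M=2K/\beta$, so that $\gamma=6M\sigma$. We have shown that, with probability at least $1-3\beta^2$, the tuple is $K$-regular and $x=x_K$ satisfies
\begin{equation}\label{eq:dom}
|(w^*-u)\cdot x|\le M\max(\sigma,\norm x_H).
\end{equation}
By Markov's inequality, with probability at least $1-3\beta$ over $X$, both statements hold for all but a $\beta$ fraction of $x_K$. In particular $X$ is then $K$-regular, so $\norm u^2\le f_X^\top(I+\Phi\Phi^\top)^{-1}f_X\le K^2$.

Each oracle call is clean and bounded with probability at least $0.45$. So with probability at least $0.999$ the last block has $K-1$ such instances, and the first $K-1$ of them are independent draws from $\D_0$. Take them as $X$. With probability at least $0.98$ we obtain $u\in U$ with $\norm u\le K$ that satisfies \eqref{eq:dom} outside a set of $\D_0$-probability $\beta$.

{\bfseries Step 3: the detour.}\ Apply Theorem~\ref{thm:detour} to the vectors $w^*$ and $b=u-w^*/2$, with $\lambda=\sigma$, $\theta=1$ and $L=2K$. Condition \eqref{eq:thin} reads $\tau\le\gamma\beta^{13}/96000$, which follows from \eqref{eq:tau}. Among the bounded points satisfying \eqref{eq:dom}, let $Z_1$ contain those with $\norm z_H<\sigma$, and let $Z_2$ contain the rest. Then $\nu\le\kappa/10+\beta$.

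On $Z_1$ we have $b\cdot z\ge\gamma/2-M\sigma=2M\sigma\ge\sigma+\sigma/\beta$, which gives (a). On $Z_2$ we have $|(b-w^*)\cdot z|\le\frac12w^*\cdot z+M\norm z_H$, which gives (b). For (c), represent directions as $\hat z=T^{1/2}\phi(z)/\sqrt{q(z)}$. If $z'\in Z_2$ and $\norm{\hat z-\hat z'}\le1$, then
\[
\big(\hat z\cdot T^{1/2}\psi(z')\big)^2=(\hat z\cdot\hat z')^2\,\frac{q(z')}{1+q(z')}\ge\frac18 .
\]
By \eqref{eq:tyler} the left side has mean at most $\beta$ over bounded $z'$. So we may take $\pi=8\beta$, and $\nu+\pi+\epsilon+2\beta<\kappa\le\rho$.

Outside a set of mass $2\epsilon$ we conclude that $u\cdot z>\frac12w^*\cdot z-\sigma\ge\frac13w^*\cdot z$. The vector $a=u/K$ satisfies \eqref{eq:a}.
\end{proof}

\subsection{Heavy directions}\label{sec:low}

\begin{proposition}\label{prop:low}
Suppose that $a\in U$ has $\norm a\le1$ and satisfies \eqref{eq:a}. With probability at least $0.98$, Algorithm~\ref{alg:low} stops after $O(r\log(2rR\sqrt d/\gamma))$ iterations, and its output satisfies
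\[
\norm{\hat w}\le2r,\qquad\Pr\big(2r^4\,\hat w\cdot z<w^*\cdot z\big)\le4\epsilon .
\]
\end{proposition}

\begin{proof}
Let $Z$ be the set of bounded $z$ with $a\cdot z\ge\gamma/r$. Its complement has mass at most $\kappa/10+2\epsilon\le0.3\kappa$. We use two events.
\begin{itemize}
\item[(E1)] At most $n_0$ points of $S$ lie outside $Z$.
\item[(E2)] For every invertible $A$ and unit vector $h$, if the set $\{z\in Z:\norm{\hat z-h}\le\theta_0/2\}$ has mass $\mu$, then it contains at least $((1-\eta)\mu-\beta)n$ points of $S$.
\end{itemize}
A call produces a point of $S\setminus Z$ only if it is dirty or violates the inequality in \eqref{eq:a}. This has probability at most $\eta+(1-\eta)\kappa/5$, so (E1) holds with probability $0.99$ by Hoeffding's inequality. The condition $\norm{\hat z-h}\le\theta_0/2$ is the conjunction of a linear and a quadratic inequality on $U$. These sets have VC dimension $O(r^2)$, so (E2) holds with probability $0.99$ by Lemma~\ref{lem:vc}.

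{\bfseries Step 1: termination.}\ Let $a'\in U$ be any vector with $\norm{a'}\le1$ that is nonnegative on $Z$. We claim that $\norm{B^\top a'}_\infty\le1$ at all times. This holds initially, and it is preserved when $v=e_i$. In the other branch, put $\tilde a=B^\top a'$, so that $\norm{\tilde a}\le\sqrt r$ and $\tilde a\cdot Az=a'\cdot z$. By (E1), each heavy direction $h'$ is within $\theta_0$ of the direction of a point of $Z$. Hence $\tilde a\cdot h'\ge-\theta_0\sqrt r$. Also $\tilde a\cdot p\le\theta_0\sqrt r$, and the coefficient of $h$ in $p$ is at least $1/(r+1)$. Therefore
\[
|\tilde a\cdot h|\le2(r+1)\theta_0\sqrt r\le\frac1{2\sqrt r}.
\]
This gives $|a'\cdot v|\le1$ and proves the claim.

Let $\omega=\gamma/(rR\sqrt d)\le1$. The claim applies to $(a\pm\omega e)/2$ for every unit vector $e\in U$. So all columns of $B$ have length at most $2/\omega$, and $|\det B|\le(2/\omega)^r$. Each replacement multiplies $|\det B|$ by $\norm{Av}_\infty\ge2$. This bounds the number of iterations.

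{\bfseries Step 2: the detour.}\ Consider the final $A$, and let $H=A^\top A$, extended by zero on $U^\perp$. All entries of $A$ are at most $2$ in absolute value, so $\sqrt{\tr H}\le2r$ and $\norm{\hat w}\le2r$. The claim for $a'=a$ gives
\begin{equation}\label{eq:aH}
a\cdot z\le\sqrt r\,\norm z_H .
\end{equation}
Apply Theorem~\ref{thm:detour} to $a$ and $b=r^3\hat w-a$, with
\[
\lambda=\frac\gamma{r^2},\quad\theta=\frac{\theta_0}2,\quad L=3r^4,\quad M=2r^3,\quad\pi=\frac\eta{1-\eta}+\frac\kappa2 .
\]
Condition \eqref{eq:thin} reads $\tau\le\gamma\beta^2/(192000\,r^{11})$, which follows from \eqref{eq:tau}. Let $Z_1$ be the set of $z\in Z$ for which $\{z'\in Z:\norm{\hat z'-\hat z}\le\theta\}$ has mass more than $\pi$. Let $Z_2=Z\setminus Z_1$, so that (c) holds by definition.

Take $z\in Z_1$. By (E2), more than $n_0$ points of $S$ have directions within $\theta_0/2$ of $\hat z$, and all these directions are heavy. Since $p$ is the shortest vector of the convex hull, each heavy direction has inner product at least $\norm p\ge\theta_0$ with $p/\norm p$. So $\hat w\cdot z\ge\frac{\theta_0}2\norm z_H$. With \eqref{eq:aH},
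\[
b\cdot z\ge\frac r{16}\norm z_H-a\cdot z\ge\Big(2\sqrt r+\frac1\beta\Big)\norm z_H-a\cdot z\ge a\cdot z+\frac{\norm z_H}\beta .
\]
This gives (a). For $z\in Z_2$, inequality \eqref{eq:aH} gives $\norm z_H\ge\gamma r^{-3/2}\ge\lambda$ and $|(b-a)\cdot z|\le(r^3+2\sqrt r)\norm z_H$, which gives (b). Finally,
\[
\nu+\pi+\epsilon+2\beta\le\frac\eta{1-\eta}+0.9\kappa+2\beta<\rho .
\]

So $r^3\hat w\cdot z>a\cdot z-\lambda$ outside a set of mass $2\epsilon$. Outside another such set, $a\cdot z\ge w^*\cdot z/r\ge2\lambda$. Where both hold, $r^3\hat w\cdot z\ge w^*\cdot z/(2r)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

With probability at least $0.94$, the conclusions of Lemma~\ref{lem:gen} and Propositions~\ref{prop:sub} and~\ref{prop:low} all hold. Let $v=4r^4\hat w-w^*$. This vector is supported on $J$, and $\norm v\le8r^5+1\le\gamma/\tau$. By Proposition~\ref{prop:low},
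\[
\Pr(v\cdot z<\gamma)\le4\epsilon<\rho .
\]
Assumption~\ref{as:id} applied to $(\tau/\gamma)v$ gives $\Pr(v\cdot z\le-\gamma)\le\epsilon$. If $\hat w\cdot z\le0$, then $v\cdot z\le-w^*\cdot z\le-\gamma$. Hence $\err_\D(\hat w)\le\epsilon$.

The algorithm draws $r(N+1)+n=\poly(1/\kappa)\,(R/\gamma)^4\bar s^2\log(2d)$ examples, and it reads $n=\poly(1/\kappa)$ labels. Its running time follows from Lemmas~\ref{lem:spca} and~\ref{lem:fw} and Proposition~\ref{prop:low}; a run that exceeds the iteration bound can be cut off.\qed

\section{Conclusion}

For halfspaces with a margin, identifiability alone yields an efficient and attribute-efficient learner at the information-theoretic breakdown point, once the margin has a dimension-free slack. Two quantitative questions remain. We do not know whether the slack $\poly(1/\kappa)$ can be replaced by an absolute constant. We also do not know whether identifiability among $\poly(s)$-sparse halfspaces is enough.

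\appendix

\section{Omitted Proofs}\label{app:omit}

\begin{proof}[Proof of Lemma~\ref{lem:spca}]
In case (i), maximize $\langle Q,\Sigma\rangle$ over $\M_s$ up to additive error $\Lambda$. Return the solution if its value is at least $\Lambda$. Otherwise the optimum is at most $2\Lambda$, and the report is correct.

In case (ii), join distinct coordinates $i,j$ by an edge if $|\Sigma_{ij}|\ge\Lambda/s$. Suppose that some $i$ has $s^2$ neighbors, forming a set $E$. Then
\[
v=\frac1{\sqrt2}\Big(e_i+\frac1s\sum_{j\in E}\operatorname{sign}(\Sigma_{ij})\,e_j\Big)
\]
is a unit vector with $\norm v_1^2\le2s^2$. Its cross terms contribute at least $\Lambda$ to $v^\top\Sigma v$, and the two diagonal blocks contribute nonnegative amounts. Return $vv^\top$.

Otherwise let $t=1+\lfloor\frac12\log_2s\rfloor$. The ball $E_i$ of radius $t$ around $i$ has at most $s^{2t}\le m_0$ vertices. For each $i$, maximize $\langle Q,\Sigma\rangle$ over the $Q\in\M_s$ supported on $E_i$, up to additive error $\Lambda$. Return any solution of value at least $\Lambda$.

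Suppose that there is none, and fix a set $E$ of $s$ coordinates. Let $\tilde\Sigma$ be the principal submatrix $\Sigma_E$ with its off-diagonal non-edges set to zero. The difference $\Sigma_E-\tilde\Sigma$ has norm at most $\Lambda$, and so do its principal submatrices. We have $\norm{\Sigma_{E\cap E_i}}\le2\Lambda$, hence $\norm{\tilde\Sigma_{E\cap E_i}}\le3\Lambda$. A walk of length $t$ from $i\in E$ stays in $E_i$, so $\norm{\tilde\Sigma^te_i}\le(3\Lambda)^t$. Therefore
\[
\norm{\tilde\Sigma}^{2t}\le\tr\tilde\Sigma^{2t}=\sum_{i\in E}\norm{\tilde\Sigma^te_i}^2\le s(3\Lambda)^{2t}\le(6\Lambda)^{2t}.
\]
It follows that $\norm{\Sigma_E}\le7\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fw}]
All iterates lie in $\M_{\bar s}$ by convexity. For $Q\in\M_{\bar s}$ we have $\tr G_{X_j}(Q)\le V$, so $0\le F\le V$ on $\M_{\bar s}$. Fix a step and a block. Write $G=G_{X_j}(P)$, $G'=G_{X_j}(Q)$ and $\Delta=(I+G)^{-1/2}G'(I+G)^{-1/2}$. Then $0\preceq\alpha\Delta\preceq I$, and
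\[
I+(1-\alpha)G+\alpha G'\succeq(1-\alpha)(I+G+\alpha G').
\]
So the log-determinant of this block increases by at least
\[
r\log(1-\alpha)+\log\det(I+\alpha\Delta)\ge-2r\alpha+\frac\alpha2\tr\Delta .
\]
The average of $\tr\Delta$ over the blocks is $\langle Q,\Sigma(P)\rangle\ge6r$. Hence $F$ increases by at least $r\alpha\ge1/(2V)$, which bounds the number of steps.

At the end, Lemma~\ref{lem:spca} gives
\[
\frac1N\sum_jf_{X_j}^\top\big(I+G_{X_j}(P)\big)^{-1}f_{X_j}={w^*}^\top\Sigma(P)w^*\le168K .
\]
By Markov's inequality, at most a $672/K$ fraction of the terms exceed $K^2/4$.
\end{proof}

\section{Analysis on Sample Complexity}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Call a block \emph{full} if at least $K$ of its $4K$ calls are clean and bounded. Each call has this property independently with probability at least $0.45$, so a block is full with probability at least $0.999$. Thus, with probability at least $0.99$, there are $N'\ge N/2$ full blocks.

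Condition on which calls are clean and bounded. From each full block keep the first $K$ such instances. This gives independent tuples $X'_1,\dots,X'_{N'}\sim\D_0^K$. For the final $P$, Lemma~\ref{lem:fw} and the subtuple property show that at most a $1344\beta^3\le\beta^2/2$ fraction of them fail to be $(K/2)$-regular.

For $P\in\M_{\bar s}$, let $h_P(X)$ be the number
\[
\lambda_{\max}\big(4K^{-2}f_Xf_X^\top-G_X(P)\big)-1
\]
clipped to $[0,1]$. It vanishes if $X$ is $(K/2)$-regular. If it is less than $1$, then $4K^{-2}f_Xf_X^\top\preceq2(I+G_X(P))$, so $X$ is $K$-regular. It remains to show that, with probability $0.99$,
\[
\Xi:=\sup_{P\in\M_{\bar s}}\Big(\E\,h_P(X)-\frac1{N'}\sum_jh_P(X'_j)\Big)\le\frac{\beta^2}2 .
\]
For fixed $X$, the value $h_P(X)$ is a $1$-Lipschitz function of $G_X(P)$ in the Frobenius norm. Let $x_{j1},\dots,x_{jK}$ be the rows of $X'_j$, and let $\varepsilon_{jil}$ be independent uniform signs. Symmetrization and Lemma~\ref{lem:maurer} give
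\[
\E\,\Xi\le\frac{2\sqrt2}{N'\sigma^2}\,\E\sup_{\norm P_1\le\bar s}\Big\langle P,\sum_{j,i,l}\varepsilon_{jil}\,x_{ji}x_{jl}^\top\Big\rangle .
\]
Each of the $d^2$ entries of the last matrix is a signed sum of $N'K^2$ terms of size at most $R^2$. The largest absolute entry thus has mean at most $R^2K\sqrt{2N'\log(2d^2)}$. So $\E\,\Xi\le V\sqrt{\log(2d^2)/N'}\le\beta^2/4$. McDiarmid's inequality completes the proof.
\end{proof}

\section{Lower Bounds}\label{app:lb}

The first proof is the induced-distribution argument of Kearns and Li~\cite{KL93}.

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Let $w$ violate Assumption~\ref{as:id}. To sample from $\D'$, draw $(x,y)\sim\D$. Keep it if $w\cdot z\ge\tau$, and flip its label if $w\cdot z\le-\tau$. Otherwise replace it by a fixed example with $w\cdot z\ge\tau$, which exists because $\rho\le1$. Then $w$ separates $\D'$ with margin $\tau$.

The total variation distance between $\D$ and $\D'$ is less than $\rho$. So the measure $(1-\eta)\max(\D,\D')$ has total mass at most $(1-\eta)(1+\rho)=1$. Complete it to a probability distribution. Both $\EX(\D,\eta)$ and $\EX(\D',\eta)$ can produce independent draws from this distribution, and then the learner's output has the same law in the two cases. But the errors of any hypothesis on $\D$ and $\D'$ add up to at least $\Pr_\D(w\cdot z\le-\tau)>\epsilon$.
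\end{proof}

\begin{conjecture}[Bipartite planted clique; see~\cite{BB20}]\label{conj}
Let $n,d,k,s$ be polynomially related, with $k\le n^{1/2-\Omega(1)}$ and $s\le d^{1/2-\Omega(1)}$. Consider a uniformly random matrix in $\{0,1\}^{n\times d}$, and the same matrix after a uniformly random $k\times s$ submatrix is set to all ones. No polynomial-time algorithm distinguishes the two with constant advantage.
\end{conjecture}

The reduction uses the Gaussianization of Ma and Wu~\cite{MW15} and the rotation by incidence matrices of Brennan and Bresler~\cite{BB20}. We add one step: the resulting finite sample serves as the whole population, so that drawing more examples does not help. Notation in this proof is local.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a prime $q$ so large that $\ell=\lceil\sqrt q\rceil$ satisfies $e^{-\ell}+\ell/q\le\eta/200$. Let $s\to\infty$, and choose $t$ so that $b=(q^t-1)/(q-1)$ is $\Theta(s^{1-\zeta/8})$. Put
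\[
N=\lceil s^{1-3\zeta/8}\rceil,\qquad n=Nb=\Theta(s^{2-\zeta/2}),\qquad k=N\ell,\qquad d=s^3 .
\]
These parameters are covered by the conjecture.

{\bfseries Gaussianization.}\ Let $\mu=1/\log s$, and let $\varphi$ be the standard normal density. Replace each $1$ in the input by a draw from $N(\mu,1)$. Replace each $0$ by a draw with density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$. The expression in parentheses is negative only for $x>(\log2)/\mu$, so a uniform bit becomes $N(0,1)$ up to total variation $s^{-\omega(1)}$. Up to total variation $o(1)$, we obtain a standard Gaussian matrix, with $\mu$ added on the planted submatrix if there is one.

{\bfseries Rotation.}\ Split the rows into $N$ groups of $b$. Index each group by representatives $h$ of the lines through the origin in $\mathbb F_q^t$. The matrix
\[
O_{p,h}=\frac{1-q\cdot\mathbf 1[p\cdot h=0]}{\sqrt{q^t(q-1)}},\qquad p\in\mathbb F_q^t,
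\]
has orthonormal columns. Replace each group $Y$ by $OY+(I-OO^\top)Y'$, where $Y'$ is a fresh standard Gaussian matrix. This gives $n'=Nq^t$ rows $z_i$. In the null case they are independent standard Gaussians. In the planted case, $z_i=\alpha_iw^*+g_i$, where $w^*$ is the normalized indicator of the planted columns and the $g_i$ are independent standard Gaussians.

{\bfseries The planted population.}\ Call row $p$ of a group \emph{clean} if the group has a planted index and $p\cdot h\ne0$ for all its planted indices $h$. The expected fraction of other rows is at most $e^{-\ell}+\ell/q$. So with probability at least $0.99$, their fraction is at most $\eta/2$. Clean rows have $\alpha_i\ge\mu\sqrt{s/q^{t+1}}=\Omega(s^{\zeta/16}/\log s)$.

Set $\gamma=s^{\zeta/18}$. With probability $1-o(1)$, every group has at most $\log s$ planted indices, and every clean row has $w^*\cdot z_i\ge\gamma\ge\norm{z_i}_\infty$. Also $n'/(m\log d)\to\infty$. By the standard bound on the norm of a Gaussian matrix and a union bound over supports~\cite{Ver18}, with probability $1-o(1)$ we have $\sum_i(w\cdot g_i)^2\le2n'$ for all $m$-sparse $w$ with $\norm w\le1$.

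Draw uniform signs $y_i$ and set $x_i=y_iz_i$. Let $\D$ be uniform on the clean pairs $(x_i,y_i)$, and let $\tau=2/\sqrt\epsilon$. For $w$ as above, $\Pr_\D(|w\cdot g_i|\ge\tau)\le\epsilon$. If $w\cdot w^*\ge0$, this gives $\Pr(w\cdot z\le-\tau)\le\epsilon$. Otherwise it gives $\Pr(w\cdot z<\tau)\ge\frac12$. So for large $s$, the distribution $\D$ belongs to the class in the theorem.

{\bfseries The test.}\ Choose a random set $E$ of $\lfloor\eta n'/2\rfloor$ rows. Run the learner on uniform draws from the multiset that consists of all pairs $(x_i,y_i)$ together with the pairs $(x_i,-y_i)$ for $i\in E$. Accept if its hypothesis predicts $y_i$ for at least three quarters of the $i\in E$.

In the planted case, clean pairs form at least a $1-\eta$ fraction of the multiset, so these draws are a legal oracle $\EX(\D,\eta)$. A successful learner errs on at most $\epsilon n'\le0.03|E|$ clean rows. With probability $1-o(1)$, at most $0.15|E|$ rows of $E$ are not clean. Hence the test accepts with probability at least $0.89-o(1)$. In the null case the signs $y_i$, $i\in E$, are independent of all instances and of everything the learner sees. The test then accepts with probability $o(1)$.
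\end{proof}

\section{Useful Lemmas}

\begin{lemma}[\cite{LV07}]\label{lem:lc}
If $Y$ is a real logconcave random variable with variance at most $\sigma_0^2$, then $\Pr(|Y-\E Y|\ge t\sigma_0)\le e^{1-t}$ for all $t>0$.
\end{lemma}

\begin{lemma}[Uniform convergence; see~\cite{Ver18}]\label{lem:vc}
For a class of events of VC dimension $v\ge1$, a sample of $O(v/\beta^2)$ independent draws estimates all their probabilities within $\beta$, with probability at least $0.99$.
\end{lemma}

\begin{lemma}[Vector contraction~\cite{Mau16}]\label{lem:maurer}
Let $h_1,\dots,h_N:\R^p\to\R$ be $1$-Lipschitz, and let $\mathcal V$ be a bounded set of $N$-tuples $(v_1,\dots,v_N)$ of vectors in $\R^p$. For independent uniform signs $\varepsilon_j$ and $\varepsilon_{jl}$,
\[
\E\sup_{\mathcal V}\sum_j\varepsilon_jh_j(v_j)\le\sqrt2\;\E\sup_{\mathcal V}\sum_{j,l}\varepsilon_{jl}v_{jl}.
\]
\end{lemma}

\end{document}
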